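# On the sparsest causal structures that one-wave factor analysis mistakes for a single factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that each of $m$ indicators measures its own factor, that the factors receive independent random errors which never decay, and that each factor directly affects, and is directly affected by, at most $d$ others. It is shown that, when the effects are positive, a one-factor model can hold exactly in equilibrium only if $m\le d^2+d+1$. Equality is possible if and only if there is a finite projective plane of order $d$. Thus about $\sqrt m$ causal effects per factor can do the work of a common cause, and fewer cannot. Beyond this threshold, the smallest attainable misfit is of order $d^{-2}$. More generally, the largest number of positively related factors that can appear as $q$ factors is asymptotically $qd^2$. When negative effects are allowed and the matrix of effects is invertible, that number is instead of order $d^{\lceil q/2\rceil+1}$. The results are illustrated with a seven-item scale.

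*Keywords*: Causal effect; covariance; factor analysis; Lyapunov equation; projective plane; sparsity

## 1. Introduction

A good fit of a one-factor model at a single wave is commonly read as evidence that a set of items measures one thing. VanderWeele and Batty (2023) showed that causal effects can undermine this reading. If every indicator has its own factor, every factor positively affects every other, and the random errors die out quickly enough, then at most one factor remains in the limit. An investigator might reply that people never stop receiving new shocks, and that a symptom directly affects only a few other symptoms. How few causal effects are needed to produce a single apparent factor when the errors do not die out?

The familiar alternatives to a latent common cause are dense or have a hub. The mutualism model of van der Maas *et al.* (2006) yields one factor when all pairs of variables interact equally. The partial correlation network of a one-factor model is complete (Waldorp and Marsman, 2022). A variable that affects all the others can act as a factor (Chudik and Pesaran, 2013; Wermuth and Marchetti, 2014).

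Closest to our question is Mlikota (2026). He represents a network autoregression using as many factors as the rank of its matrix of effects, and shows that a tree of bounded degree can produce a diverging leading eigenvalue. That representation gives no reduction when the matrix is invertible, and a large eigenvalue does not imply that a factor model fits. Recent work on equilibrium distributions of sparse autoregressions concerns identification of the effects (Liu, 2025; Recke *et al.*, 2026). Farnè (2026) counts factors under a degree bound, but the bound is on the residual covariance matrix. Sparse causal effects, by contrast, typically produce a dense covariance matrix.

The present paper finds how far sparse causal effects can reduce the apparent number of factors.

## 2. Factor Analysis with Sparsely Related Factors

Let $\eta^t=(\eta^t_1,\dots,\eta^t_m)'$ be factors at time $t$, with one indicator each:

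$$Y_i^t=a_i\eta_i^t+\varepsilon_i^t,\qquad \eta^t=B\eta^{t-1}+W^t .$$

Here $a_i\neq0$, and $B_{il}$ is the causal effect of factor $l$ on factor $i$ one step later. All errors are independent and normal with mean zero, and $W^t$ has a fixed, positive definite, diagonal covariance matrix $\Psi$. Throughout, we assume that $B$ has spectral radius less than 1, and that every factor has some persistence, $B_{ii}>0$. The equilibrium covariance matrix of the factors is then

$$\Sigma=\sum_{t\ge0}B^t\Psi (B')^t,\qquad\text{the unique solution of}\qquad \Sigma=B\Sigma B'+\Psi. \tag{1}$$

One indicator per factor is the relevant setting. Since $\Sigma$ is positive definite, two factors with two pure indicators each would already violate a tetrad constraint of the one-factor model.

Call the system *positive* if $B$ has no negative entries. It has *degree at most $d$* if each row and each column of $B$ has at most $d$ nonzero off-diagonal entries. It *mimics $q$ factors* if every factor is correlated with at least one other and

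$$\Sigma=\Lambda\Lambda'+\Delta, \tag{2}$$

where $\Lambda$ is $m\times q$ and $\Delta$ is diagonal with entries $\Delta_i>0$. Equation (2) says that a $q$-factor model holds exactly for one wave of $Y^t$ with positive specific variances, so that each communality is below the reliability of its item.

Some geometric language is useful. Regard the factors as *points*. The *line* of factor $l$ is the set $\{i:B_{il}\ne0\}$, which contains $l$. Lines of different factors are counted separately, even if they coincide as sets. Two distinct points are *linked* if some line contains both.

With degree at most $d$, each line has at most $d+1$ points and each point is on at most $d+1$ lines. A point is therefore linked to at most $d(d+1)$ others. We write

$$v=d^2+d+1 .$$

A point linked to no other is independent of all the others, so no such point occurs in a system that mimics $q$ factors.

A *projective plane of order $d\ge2$* is a family of $(d+1)$-element subsets of a $v$-element set that covers each pair of elements exactly once. It has $v$ members, with $d+1$ through each element, and one exists whenever $d$ is a prime power (Ryser, 1963). Below, $J$ denotes a matrix of ones.

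**Theorem 1** *Let $d\geq2$. If a positive system of degree at most $d$ mimics one factor, then*

$$m\le d^2+d+1 .$$

*Such a system with $m=d^2+d+1$ exists if and only if there is a projective plane of order $d$.*

**Proof.** Write $\Lambda=\lambda$. No $\lambda_i$ is zero and $\Sigma$ has no negative entries, so we may take all $\lambda_i>0$. Define

$$r_i=(B\lambda)_i/\lambda_i>0,\qquad u_{il}=\Delta_l^{1/2}B_{il}/\lambda_i\ge0 .$$

Substituting (2) into (1) gives

$$1-r_ir_j=\sum_l u_{il}u_{jl}\qquad(i\ne j). \tag{3}$$

Thus $r_ir_j\le1$, with strict inequality exactly when $i$ and $j$ are linked.

Call a point *full* if it is linked to all the others, and let $i$ minimize $r_i$. Any $j\ne i$ is linked to some $x$, so $r_ir_j\le r_xr_j<1$. Hence $i$ is full and $r_i<1$. This proves $m\le v$.

Equation (3) leaves two possible patterns.

* (A) All $r_i\le1$. Let $S=\{i:r_i=1\}$, and let $T$ be its nonempty complement. The unlinked pairs are the pairs within $S$.
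* (B) Some $r_j>1$. Every other point then has $r_i\le r$, where $r=1/r_j<1$. Let $S=\{i:r_i=r\}$ and $T=\{i:r_i<r\}$. The unlinked pairs are the pairs $\{j,i\}$ with $i\in S$.

In both patterns, the points of $T$ are full.

Suppose now that $m=v$. We construct a plane, and may assume $d\ge3$ since a plane of order 2 exists. A full point must be on exactly $d+1$ lines, each of size $d+1$, which meet only at that point.

Consider pattern (A). If $|S|\le1$, all points are full and the lines form a plane. Otherwise, no line has two points of $S$, and the lines through a full point cover $S$, so $2\le|S|\le d+1$. The lines joining a fixed point of $S$ to $T$ divide $T$ into sets of size $d$. Hence $|S|=v-|T|\equiv1\pmod d$, and so $|S|=d+1$. The lines meeting $T$, together with the set $S$, form a plane.

Consider pattern (B). We first show that no pair lies on two lines. Such a pair would have to be some $\{i,i'\}\subseteq S$. Each point of $S$ is linked to $d(d+1)-1$ others. It follows that all lines through $i$ or $i'$ would have size $d+1$, and that no other pair containing $i$ or $i'$ would be covered twice. Take a line $l$ through $i$ and $i'$, and two further points $x,y$ on it. Neither is $j$, so $r_x,r_y\le r$. By (3),

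$$u_{il}u_{i'l}=\frac{(u_{il}u_{xl})(u_{i'l}u_{yl})}{u_{xl}u_{yl}}\ \ge\ \frac{(1-rr_x)(1-rr_y)}{1-r_xr_y}=1-r^2+\frac{(r-r_x)(r-r_y)}{1-r_xr_y}\ \ge\ 1-r^2 .$$

A second line through $i$ and $i'$ would make the right side of (3) exceed $1-r^2$, a contradiction.

Each point of $S$ is therefore on $d$ lines of size $d+1$ and on one line of size $d$. These shorter lines contain neither $j$ nor a full point, so they partition $S$. Add $j$ to each of them. Together with the lines of size $d+1$, they now cover every pair exactly once, and so form a plane.

Conversely, let $N$ be the incidence matrix of a plane of order $d$, with rows indexed by points. Its row and column sums are $d+1$, so by Hall's marriage theorem its columns can be ordered to put ones on the diagonal. Since $NN'=dI+J$,

$$N(xI+yJ)N'=dxI+\{x+(d+1)^2y\}J. \tag{4}$$

Take $B=bN$ with $0<b<1/(d+1)$, and $\Psi=I$. This is a positive system of degree $d$. By (4), equation (1) is solved by $\Sigma=xI+yJ$ with

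$$x=\frac1{1-db^2},\qquad y=\frac{b^2x}{1-(d+1)^2b^2}.$$

Both are positive, so the system mimics one factor. ∎

The construction is not restricted to special loadings.

**Corollary** *Suppose that a projective plane of order $d$ exists. Then every normal one-factor model for $d^2+d+1$ standardized indicators, with loadings $0<|\ell_i|<1$, is the one-wave distribution of a positive system of degree $d$ with invertible $B$.*

**Proof.** In the system just constructed, $B$ is invertible and every pair of factors has correlation $\rho=b^2/\{1-d(d+2)b^2\}$. This takes all values in $(0,1)$ as $b$ varies. Choose $\rho>\max_i\ell_i^2$ and standardize the factors. Then take $a_i=\ell_i/\sqrt\rho$ and $\operatorname{var}(\varepsilon_i^t)=1-\ell_i^2/\rho$. ∎

Thus 7 distinct factors can pass for one with two effects each, 13 with three, and 21 with four. But 43 cannot do so with six, nor 111 with ten, because there are no planes of order 6 or 10 (Bruck and Ryser, 1949; Lam *et al.*, 1989).

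Three objections might be raised. The first is that equilibrium may never be reached. The construction does not need it. If $\eta^0$ and each $W^t$ have covariance matrices that are positive multiples of $I$, then (4) gives an exact one-factor model at every wave $t\ge1$. The error variances may rise or fall over time.

The second is that a causal theory might limit the effects of each factor while allowing it many causes. For $d\ge3$ this does not change the bound.

**Proposition** *Let $d\ge3$. If a positive system mimics one factor and no factor directly affects more than $d$ others, then $m\le d^2+d+1$.*

**Proof.** Patterns (A) and (B) were derived without any degree bound. There are $m$ lines, each of size at most $d+1$. Since $B$ is nonnegative, $B_{ii}$ is at most its spectral radius, so a point with $r_i\ge1$ is on at least two lines. Suppose that $m>v$.

In pattern (B), every point other than $j$ is linked to at least $d(d+1)$ others, and so is on at least $d+1$ lines. The points of $T$ are on at least $d+2$. The line sizes therefore sum to at least $(m-1)(d+1)+|T|+2$. This is impossible, because a line through $j$ has at most $|T|+1$ points.

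In pattern (A), let $s=|S|$. Each line has at most one point of $S$, which gives $2s\le m$ and $s(m-s)\le md$. Counting all linked pairs gives $m(m-1)-s(s-1)\le md(d+1)$. Hence $s(s-1)\ge m$, and so $s\ge d+2$. Therefore $(d+2)(m-d-2)\le md$, that is, $2m\le(d+2)^2$. This is false when $d\ge3$ and $m>v$. ∎

The third objection is that reliabilities are often unknown, so an analyst might accept a solution with some $\Delta_l\le0$. The inequality in Theorem 1 still holds. Because $\Sigma$ is positive definite, there is at most one such $l$. Let $C$ be its line. For pairs not contained in $C$, it remains true that $r_ir_j\le1$, strictly exactly when the pair is linked.

Let $i$ minimize $r_i$, and suppose that the set $Z$ of other points not linked to $i$ is nonempty. Each $j\in Z$ has $r_xr_j\ge1$ for all $x$. It therefore lies in $C$ and is linked only within $C$, which forces $r_x=r_i$ for all $x\notin C$. The graph of links is connected, since all correlations are positive, so some $y\in C\setminus Z$ exists. Now $r_yr_i<1$, so $y$ is linked to every point outside $C$ as well as within it. There is thus always a full point, and $m\le v$.

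## 3. Example: A Seven-Item Scale

Consider seven symptoms, numbered modulo 7 and measured without error, which follow

$$\eta_i^t=b\,(\eta_i^{t-1}+\eta_{i+1}^{t-1}+\eta_{i+3}^{t-1})+W_i^t,\qquad b=10^{-1/2}\approx0.32,\qquad \operatorname{var}(W_i^t)=0.4 .$$

The causal diagram is the plane of order 2. Each symptom affects two others, no effect is reciprocated, and 7 of the 21 pairs have no direct effect in either direction.

Any two of the sets $\{i,i+1,i+3\}$ share exactly one element. Unit variances and a common correlation of $0.5$ therefore solve (1), since

$$0.1\,(3+6\times0.5)+0.4=1,\qquad 0.1\,(1+8\times0.5)=0.5 .$$

One wave has exactly the distribution of a one-factor model with all loadings $1/\sqrt2\approx0.71$, although 40% of the variance of each symptom is new at every step. No sample size allows a valid test of that model to reject more often than its nominal level. A partial correlation network is no more informative, since all 21 of its edges have weight $1/7$.

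A second wave does reveal the difference. The correlation of $\eta_i^t$ with $\eta_j^{t-1}$ is $2b\approx0.63$ when $j\in\{i,i+1,i+3\}$, and $1.5b\approx0.47$ otherwise. The lagged correlations with $i\in\{0,1\}$ and $j\in\{3,5\}$ have determinant $0.075$. Under a single dynamic factor this determinant would vanish, even if each item had its own autocorrelated error.

## 4. Approximate Fit

In practice only approximate fit is required. In this section the factors are standardized to have variance 1. For positive loadings $\lambda_i$, define the *relative misfit*

$$\theta=\max_{i\ne j}\frac{|\Sigma_{ij}-\lambda_i\lambda_j|}{\lambda_i\lambda_j}.$$

The next result shows that, once $m$ exceeds the bound of Theorem 1 by two, the misfit is at least of order $d^{-2}$. It need be no larger than this even when $m$ is arbitrarily large.

**Theorem 2** *(i) Suppose that a positive system has degree at most $d$, where $d\ge1$, and that $m\ge d^2+d+3$. If $\Psi_{ii}\ge\psi>0$ and $\lambda_i^2\le1-\kappa<1$ for all $i$, then*

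$$\theta\ \ge\ \frac{\kappa\psi}{8d(d+1)} .$$

*(ii) For each $d\ge7$ and all sufficiently large even $m$, there are such a system and loadings with $\kappa=1/2$, $\psi=4/9$ and $\theta\le9/(d+1)^2$.*

**Proof.** For (i), we may assume $\theta<1$. Put $\omega=(1-\theta)/(1+\theta)$ and, as before, $r_i=(B\lambda)_i/\lambda_i$. Entry by entry, $\Sigma\ge(1-\theta)\lambda\lambda'+\kappa I$. For $i\ne j$, equation (1) thus gives

$$(1+\theta)\lambda_i\lambda_j\ \ge\ (B\Sigma B')_{ij}\ \ge\ (1-\theta)r_ir_j\lambda_i\lambda_j+\kappa(BB')_{ij}. \tag{5}$$

In particular, $r_ir_j\le1/\omega$. If $i$ and $j$ are unlinked, then $(B\Sigma B')_{ij}$ involves only off-diagonal entries of $\Sigma$. It is therefore at most $(1+\theta)r_ir_j\lambda_i\lambda_j$, which gives $r_ir_j\ge\omega$.

Every point is unlinked to at least two others. Given $i$ and $j$, possibly equal, we can therefore choose $x\ne y$ such that $\{i,x\}$ and $\{j,y\}$ are unlinked pairs. Then

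$$r_ir_j=\frac{(r_ir_x)(r_jr_y)}{r_xr_y}\ge\omega^3 .$$

Returning to (5), we obtain, for $i\neq j$,

$$\kappa(BB')_{ij}\le(1+\theta)(1-\omega^4)\lambda_i\lambda_j\le8\theta(1-\kappa).$$

Also, $(BB')_{ii}\le(B\Sigma B')_{ii}\le1-\psi$. On the other hand, $\|B\lambda\|^2\ge\omega^3\|\lambda\|^2$, so $BB'$ has an eigenvalue of at least $\omega^3\ge1-6\theta$. That eigenvalue cannot exceed the largest row sum. Hence

$$1-6\theta\le1-\psi+8\theta\, d(d+1)(1-\kappa)/\kappa ,$$

which implies (i).

For (ii), let $k=d+1$ and consider a uniformly random $k$-regular graph on $m$ vertices. As $m\to\infty$ through even values, the probability that all its nontrivial adjacency eigenvalues are at most $2\sqrt k$ in absolute value tends to 1 (Friedman, 2008). The probability that it has no cycle of length four has a positive limit (Bollobás, 1980).

Take a graph with both properties. Permute the columns of its adjacency matrix to put ones on the diagonal, divide by $k$, and call the result $P$. Then $PP'$ has diagonal entries $1/k$ and off-diagonal entries in $[0,1/k^2]$. Moreover, $P=J/m+Q$, where $QJ=JQ=0$, $\|Q\|^2\le4/k$, and each row of $Q$ has squared length at most $1/k$.

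Let $B=bP$ and $\Psi=I$, where $b\in(0,1)$ solves $b^4/(1-b^2)=m$. Before standardization,

$$\Sigma=I+J+b^2PP'+\sum_{t\ge2}b^{2t}Q^t(Q')^t .$$

The last sum is positive semidefinite, and its entries are at most $k^{-1}\sum_{t\ge2}(4/k)^{t-1}\le8/k^2$ in absolute value. Thus $|\Sigma_{ij}-1|\le9/k^2$ for $i\ne j$, and $2\le\Sigma_{ii}\le9/4$. Standardizing, with loadings $\Sigma_{ii}^{-1/2}$, gives (ii). ∎

## 5. Some Generalizations

We now allow $q$ apparent factors, and afterwards negative effects. Put $\Gamma=\Delta-\Psi$. Equations (1) and (2) give two expressions for the same matrix:

$$E=\Lambda\Lambda'-B\Lambda\Lambda'B'=B\Delta B'-\Gamma. \tag{6}$$

By the first, $E$ has at most $q$ positive and at most $q$ negative eigenvalues. By the second, $E_{ij}\ne0$ only if $i=j$ or the two points are linked.

We will use a simple *counting principle*: a matrix of rank at most $s$, with at most $c$ nonzero entries in each column, has at most $sc$ nonzero rows. Indeed, a row that vanishes on a set of columns spanning the column space vanishes altogether. In particular, $E$ has at most $2qv$ nonzero rows.

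Placing $q$ unrelated planes side by side gives a positive system with $m=qv$ that mimics $q$ factors. Asymptotically, nothing does better.

**Theorem 3** *If a positive system of degree at most $d$ mimics $q$ factors, then*

$$m\le q\,\min\{2(d^2+d+1),\ d^2+15d+19\}.$$

*The largest possible $m$ is $(1+o(1))\,qd^2$ as $d\to\infty$, uniformly in $q$.*

The proof rescales a matrix before applying a trace inequality. This general device is familiar from rank bounds for design matrices (Dvir *et al.*, 2014).

**Proof.** The off-diagonal entries of $E$ are positive on linked pairs and zero otherwise. So no row of $E$ vanishes, and $m\le2qv$. For the other bound, put $k=d+1$ and divide the points into three sets.

The first set consists of the points with $E_{ii}>0$. A maximal pairwise unlinked subset of it indexes a positive definite diagonal submatrix of $E$, and so has at most $q$ members. By maximality, the first set has at most $qv$ points.

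Among the remaining points, choose a maximal collection of disjoint linked pairs. Let $X$ be their union and $U$ what is left. No line has two points of $U$, so the rows of $E$ indexed by $U$ have at most $k$ nonzero entries in each column. The counting principle gives $|U|\le2qk$.

It remains to bound $n=|X|$, which we may suppose positive. Choose a permutation $\pi$ of $X$ that maximizes $\prod_{i\in X}|E_{i\pi(i)}|$. The maximum is positive, as is seen by exchanging the members of each chosen pair. Apply linear programming duality for the assignment problem to the logarithms of the nonzero $|E_{ij}|$. This gives positive numbers $x_i,y_i$ with

$$|E_{ij}|\le x_iy_j\quad(i,j\in X),\qquad \prod_{i\in X} x_iy_i=\prod_{i\in X}|E_{i\pi(i)}| .$$

Let $w_i=(x_iy_i)^{1/2}$ and $G_{ij}=E_{ij}/(w_iw_j)$ for $i,j\in X$. By symmetry, $|G_{ij}|\le1$. The product of the $|G_{i\pi(i)}|$ is 1, so each of them equals 1.

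The product of $G$ with a suitable signed permutation matrix therefore has trace $n$. It follows that the absolute eigenvalues of $G$ sum to at least $n$. Since $\operatorname{tr}G\le0$, its negative eigenvalues sum to at most $-n/2$. Let $\Pi$ be the orthogonal projection onto the span of their eigenvectors. Then $\Pi$ has rank at most $q$, and $-\operatorname{tr}(\Pi G)\ge n/2$.

For $i\ne j$ we have $G_{ij}=\sum_lc_{il}c_{jl}$, where $c_{il}=\Delta_l^{1/2}B_{il}/w_i\ge0$. Form $H$ from the $n\times m$ matrix $(c_{il})$ by replacing one largest entry of each column by zero. The product of any surviving entry with the entry removed from its column is at most 1. Hence all entries of $H$ are at most 1. Each row of $H$ has at most $k$ nonzero entries. We can thus write

$$G=HH'+D+R,$$

where $D$ is diagonal with entries at least $-(k+1)$, and $R$ has zero diagonal and entries in $[0,1]$.

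The matrix $R$ collects the products of a removed entry with a surviving one, so it has at most $2nk$ nonzero entries. Since $\operatorname{tr}(\Pi HH')\ge0$, the Cauchy–Schwarz inequality gives

$$\frac n2\le q(k+1)+\sqrt{2nkq}\le q(k+1)+\frac n4+2kq .$$

So $n\le q(12k+4)$. Adding the three bounds yields $m\le q(d^2+15d+19)$.

For the matching lower bound, take $q$ planes whose order is the largest prime not exceeding $d$. By the prime number theorem, that order is $(1+o(1))d$. ∎

With negative effects, the contributions of different lines can cancel, and most rows of $E$ may vanish. The answer is then quite different. Like VanderWeele and Batty (2023, Theorem 1), we now assume that $B$ is invertible.

**Theorem 4** *Let $d\ge5$ and $h=\lceil q/2\rceil$. Consider systems of degree at most $d$, with invertible $B$ and effects of either sign, that mimic $q$ factors. The largest number of factors $M$ in such a system satisfies*

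$$\frac14\left\lfloor\frac{d-1}2\right\rfloor^{h+1}\le M\le21\,q\,d^{\,h+1}.$$

The upper bound adapts the usual controllability argument for Lyapunov equations, running it both forwards and backwards in time. The lower bound combines a plane with a product of block orthogonal matrices, of the kind used for quantum walks by Szegedy (2004).

**Proof.** We first claim that, for each $i$, row $i$ of $B^jE$ is nonzero for some $j$ with $h-q\le j\le h-1$. Suppose not. Let $e_i$ be the $i$th unit vector, and put

$$z_j=(B')^{\,j+h-q}e_i,\qquad u_j=\Lambda'z_j\in\mathbb R^q\qquad(0\le j\le q).$$

For $j<q$ we have $Ez_j=0$, which by (6) reads

$$\Lambda u_j=B\Lambda u_{j+1}. \tag{7}$$

Multiplying by $z_l'$ gives $u_l'u_j=u_{l+1}'u_{j+1}$ for $j,l<q$. Thus all the $u_j$ have the same length. This length is positive, because $u_{q-h}=\Lambda'e_i$ and factor $i$ is correlated with another factor.

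Let $s\le q$ be the first index for which $u_s$ lies in $U=\operatorname{span}(u_0,\dots,u_{s-1})$. The rule $u_j\mapsto u_{j+1}$, for $j<s$, defines a linear isometry $O$ of $U$. By (7), $\Lambda u=B\Lambda Ou$ for all $u\in U$. Hence $\Lambda u_0=B^t\Lambda O^tu_0\to0$ as $t\to\infty$. Then $\|u_0\|^2=z_0'\Lambda u_0=0$, a contradiction. This proves the claim.

For $0\le j\le h-1$, every nonzero row of $B^jE$ is indexed by a point reached from a nonzero row of $E$ in at most $h-1$ causal steps. There are at most $2qv(1+d+\dots+d^{h-1})$ such points.

For the negative powers, note that $\Gamma+\Lambda\Lambda'=B\Sigma B'$ is invertible. So at most $q$ diagonal entries of $\Gamma$ vanish. Let $Z$ be the diagonal matrix with ones in those positions and zeros elsewhere, and put

$$A=\Delta B'(\Gamma+Z)^{-1},\qquad F=AB-I=B^{-1}(E-Z)(\Gamma+Z)^{-1}B .$$

The matrix $A$ has the zero pattern of $B'$. Thus $F$ has at most $v$ nonzero entries in each column, and its rank is at most $3q$. Let $S$ index the nonzero rows of $F$ and of $AZ$. By the counting principle, $|S|\le3qv+q(d+1)\le4qv$. We have

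$$B^{-1}=A-FB^{-1},\qquad B^{-1}E=AZ+FB^{-1}\Gamma .$$

By induction on $j\geq1$, every nonzero row of $B^{-j}E$ is indexed by a point from which $S$ is reached in at most $j-1$ causal steps. Since $q-h\le h$, the claim now gives

$$m\le6qv(1+d+\dots+d^{h-1})\le6q\cdot\tfrac74d^2\cdot2d^{h-1}=21\,q\,d^{h+1}.$$

For the lower bound, let $g=\lfloor(d-1)/2\rfloor\ge2$, and let $n$ be the largest power of 2 not exceeding $g$. Arrange the points in levels $1,\dots,2h-1$. Level 1 has $n^2+n+1$ points. For $a=1,\dots,h-1$, each point of level $2a-1$ forms a *pair* with one new point of level $2a$. Each point of level $2a$ forms a *group* with $g$ new points of level $2a+1$. The last level alone has more than $n^2g^{h-1}\ge g^{h+1}/4$ points.

Define two invertible block diagonal matrices.

* $R_1$ equals $N/\sqrt n$ on level 1, where $N$ is the incidence matrix of a plane of order $n$ with ones on the diagonal. On each group it equals the reflection $I-2J/(g+1)$.
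* $R_2$ equals the same rotation through $45^\circ$ on each pair, and the identity on the last level.

Take $B=bR_1R_2$ with $0<b<\sqrt n/(n+1)$, so that $\|B\|<1$, and take $\Psi=I$. Each row and column of $B$ has at most $2(g+1)\le d+1$ nonzero entries. A block of $R_1$ and a block of $R_2$ share at most one point, so $B_{ii}=b(R_1)_{ii}(R_2)_{ii}>0$. The system thus has degree at most $d$.

Let $f_j$ be the vector equal to 1 on level $j$ and 0 elsewhere. Since $BB'=b^2(I+f_1f_1'/n)$, equation (1) is solved by

$$\Sigma=\frac{I}{1-b^2}+L,\qquad L=\frac{b^2}{n(1-b^2)}\sum_{t\ge0}B^tf_1f_1'(B')^t .$$

Both $R_1$ and $R_2$ preserve the span of $f_1,\dots,f_{2h-1}$. The range $V=\operatorname{span}\{B^tf_1:t\ge0\}$ of $L$ lies in this span, so $L$ has rank at most $2h-1\le q$.

It remains to check that each factor is correlated with another. Since $BV=V$, the spaces $R_2V$ and $R_1^{-1}V$ coincide. Call this space $V^*$. As $f_1$ is an eigenvector of $R_1$, it lies in $V\cap V^*$.

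Suppose that $f_j\in V\cap V^*$ with $j<2h-1$. If $j$ is odd, then $R_2^{-1}f_j\in V$ and $R_2f_j\in V^*$. If $j$ is even, then $R_1f_j\in V$ and $R_1^{-1}f_j\in V^*$. Each of these vectors is a combination of $f_j$ and $f_{j+1}$ with a nonzero coefficient on $f_{j+1}$. So $f_{j+1}\in V\cap V^*$.

Thus $V$ contains every $f_j$, and $L_{ii'}=L_{ii}>0$ whenever $i$ and $i'$ are on the same level. ∎

For instance, with $d=5$ and $q=19$ the construction has 10,738 factors. By Theorem 3, a positive system with the same $d$ and $q$ has at most 1,178.

## 6. Discussion

The indeterminacy identified by VanderWeele and Batty (2023) does not depend on decaying errors, on a passage to the limit, or on every factor affecting every other. At the lengths of many scales in common use, two to four effects per item can reproduce a one-factor model exactly.

One wave nevertheless carries some causal information. In a positive system that mimics one factor, some factor must directly affect roughly $\sqrt m$ others or more. With positive effects of bounded degree, the apparent number of factors grows in proportion to the true number. With effects of both signs, it can grow only logarithmically.

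These conclusions have limits. The exact examples need specially matched coefficients, although nearby coefficients give nearby correlations. Theorem 2 shows that the misfit of a much sparser system can be small enough to go unnoticed in practice. The bounds also rely on independent errors, and on sparsity at the time step of the model.

Some questions remain open. Theorem 3 determines the leading term, but we have not shown that $m\le q(d^2+d+1)$ when $q\ge2$. Theorem 4 determines the exponent of $d$, but not the constant. Nor do we know which values of $m$ below $d^2+d+1$ are attainable with one apparent factor. At $m=d^2+d+1$ itself, Theorem 1 shows that the question is exactly the existence problem for finite projective planes.
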